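# The Computational Limit of Restricted Strong Convexity in Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how ill-conditioned a general loss may be before low-rank matrix recovery becomes intractable in the worst case. Suppose the target has rank $r$, and the loss is $\mu$-strongly convex and $L$-smooth between matrices of rank at most $k\ge r$. We show that the limit is $L/\mu=8k/r$, up to an additive constant. If $L/\mu<8k/r-23$, a new first-order method converges linearly to the noise level from every starting point, whether or not the loss is convex. If $L/\mu\ge 8k/r-1$, every algorithm needs $e^{\Omega(rd)}$ value and gradient queries on large $d\times d$ instances, even without noise. For convex losses whose curvature is controlled along all directions of rank at most $tr$, with $t\ge2$ fixed and $r$ unbounded, we find the threshold for stable recovery exactly. It is $(\sqrt t+\sqrt{t-1})^2$, nuclear norm regularization attains it, and beyond it recovery is NP-hard under randomized reductions. The losses in our lower bounds are not quadratic.

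## 1. Introduction

Many estimation problems ask for a matrix $\mathbf X^*\in\mathbb R^{d_1\times d_2}$ of rank at most $r$ that nearly annihilates the gradient of a sample loss $\mathcal F$. The natural estimator solves

$$\min_{\mathbf X}\ \mathcal F(\mathbf X)\quad\text{subject to}\quad \operatorname{rank}(\mathbf X)\le r. \tag{1.1}$$

To cover many observation models at once, it is common to assume only that $\mathcal F$ is $\mu$-strongly convex and $L$-smooth on low-rank matrices (Negahban et al., 2009). The solution of (1.1) is then accurate for every value of the restricted condition number $L/\mu$.

Efficient methods need an upper bound on $L/\mu$. For instance, Zhang et al. (2018) study a factorized form of (1.1) with incoherence constraints. They impose the two curvature bounds up to rank $6r$, and their guarantee requires $L/\mu<18/17$. Other methods tolerate larger values, and several analyses are known to be sharp for the method in question. Such results do not say whether a different algorithm, regularizer or constraint could go further.

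We answer this question for all algorithms at once. Under the conditions of Zhang et al. (2018), recovery is efficient when $L/\mu\le25$ and intractable when $L/\mu=46$. As the rank in the conditions grows relative to $r$, the ratio of our two bounds tends to one.

### 1.1. Contributions

Define
$$\kappa(t)=(\sqrt t+\sqrt{t-1})^2,\qquad t\ge1,$$
so that $4t-3\le\kappa(t)<4t-2$.

- **An algorithm with the optimal leading constant.** Suppose the curvature bounds hold between matrices of rank at most $k$, with $2k>5r+1$. Our method succeeds whenever $L/\mu<\kappa((2k-4r-1)/r)$. It evaluates gradients only at low-rank matrices and does not need convexity.

- **A lower bound for every algorithm.** Under the same conditions, exponentially many queries are necessary for large $r$ once $L/\mu>\kappa(2k/r)$, and the problem is NP-hard under randomized reductions. Above $\kappa(2k/r)+1$, the query bound holds for every $r$ in large dimension. Neither bound needs noise, and the NP-hard targets are perfectly incoherent.

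- **An exact threshold for convex losses.** Suppose the loss is convex and the curvature bounds hold along all directions of rank at most $tr$, with $t\ge2$. Stable recovery is efficient below $\kappa(t)$ and, for unbounded $r$, intractable above it.

### 1.2. Related Work

Landscape analyses exclude spurious local minima for well-conditioned losses (Bhojanapalli et al., 2016; Ge et al., 2017; Zhu et al., 2018). A factorization of width $k$ tolerates condition numbers of order $\sqrt{k/r}$, and this order is sharp for the standard factorization (Zhang, 2022; McRae & Zhang, 2026). Iterative hard thresholding has the same scaling (Jain et al., 2014).

Linear scaling in $k/r$ is also known. Liu & Barber (2020) reach about $k/(2r)$ with an optimal thresholding operator, and Axiotis & Sviridenko (2022) obtain linear scaling by adaptive regularization. These works bound the objective value. We bound the estimation error, for which we show that the best possible leading term is $8k/r$.

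The closest earlier work is Cai & Zhang (2014). For linear measurements, they prove that nuclear norm minimization succeeds when the restricted isometry constant of order $tr$ is below $\sqrt{1-1/t}$, which means $L/\mu<\kappa(t)$. They also show that this program can fail above that value when $t\ge4/3$. See also Davies & Gribonval (2009), and Zhang (2026) for the rank-restricted LASSO. The constant $\kappa(t)$ is therefore due to Cai and Zhang, and our Theorem 3.5 adapts their argument. What is new is that, for general losses, this constant limits every efficient algorithm.

Hardness results for sparse regression with ill-conditioned designs (Zhang et al., 2014; Foster et al., 2015) do not identify a constant threshold. Our lower bounds borrow two ideas from submodular optimization. One is to hide a solution inside a function that looks symmetric (Vondrák, 2013). The other is to pass from query bounds to NP-hardness by list decoding (Dobzinski & Vondrák, 2012).

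### 1.3. Organization and Notation

Section 2 defines the problem. Section 3 states the main results, Section 4 applies them, and Section 5 describes the algorithm. Section 6 concludes, and the appendices contain the proofs.

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and put $d=\min\{d_1,d_2\}$. Singular values $\sigma_i(\cdot)$ are nonincreasing, with $\sigma_i=0$ for $i>d$. The matrix $[\mathbf X]_s$ keeps the first $s$ terms of a fixed singular value decomposition (SVD) of $\mathbf X$. Finally, $x_+=\max\{x,0\}$ and
$$D_{\mathcal F}(\mathbf Y,\mathbf W)=\mathcal F(\mathbf Y)-\mathcal F(\mathbf W)-\langle\nabla\mathcal F(\mathbf W),\mathbf Y-\mathbf W\rangle .$$

## 2. Low-Rank Matrix Recovery with a General Loss

### 2.1. Generic Framework

The loss $\mathcal F$ is continuously differentiable. An algorithm knows the rank parameters, the constants $0<\mu\le L$, a noise bound $\epsilon$ and a radius $R\ge\|\mathbf X^*\|_F$. A *query* at a matrix of any rank and norm returns the value and gradient of $\mathcal F$ there.

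The goal is *stable recovery*:
$$\|\widehat{\mathbf X}-\mathbf X^*\|_F\le C\sqrt r\,\epsilon/\mu . \tag{2.1}$$
Here $C$ may depend on $L/\mu$ and on the ratio of the rank parameters, but on nothing else. This is the form of guarantee sought by Zhang et al. (2018).

### 2.2. Specific Examples

**Incoherent recovery.** One knows in advance that $\mathbf X^*=\mathbf U\mathbf V^\top$, where the rows of both factors are short. We ask whether this information permits a larger condition number.

**Indefinite quadratic losses.** Let
$$\mathcal F(\mathbf X)=\tfrac12\langle\mathbf X,\mathcal H\mathbf X\rangle-\langle\mathbf M,\mathbf X\rangle \tag{2.2}$$
with $\mathcal H$ self-adjoint. Bias corrections for noisy or missing covariates can make $\mathcal H$ indefinite (Loh & Wainwright, 2012). Adding a nuclear norm penalty then no longer gives a convex program.

## 3. Results for Generic Framework

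We consider two standard ways to restrict the inequalities
$$\frac\mu2\|\mathbf Y-\mathbf W\|_F^2\le D_{\mathcal F}(\mathbf Y,\mathbf W)\le\frac L2\|\mathbf Y-\mathbf W\|_F^2 . \tag{3.1}$$

**Condition 3.1 (Low-rank pairs, order $k$).** Inequality (3.1) holds whenever $\mathbf Y$ and $\mathbf W$ both have rank at most $k$.

**Condition 3.2 (Low-rank directions, order $\ell$).** Inequality (3.1) holds whenever $\operatorname{rank}(\mathbf Y-\mathbf W)\le\ell$.

**Condition 3.3 (Noise).** We have $\operatorname{rank}(\mathbf X^*)\le r$ and $\|\nabla\mathcal F(\mathbf X^*)\|_2\le\epsilon$.

Condition 3.2 of order $2k$ implies Condition 3.1 of order $k$. Throughout, $\delta=(L-\mu)/(L+\mu)$, so that
$$L/\mu<\kappa(t)\iff\delta^2<1-1/t .$$

We begin with the upper bounds.

**Theorem 3.4.** Let $m=2k-4r-1>r$. Assume Condition 3.1 of order $k$, Condition 3.3, and $L/\mu<\kappa(m/r)$. Put $\nu=(1-\delta^2-r/m)/2>0$. From any $\mathbf X_0$, the output of Algorithm 1 after $T$ iterations has rank at most $r$ and satisfies
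$$\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\le4\exp\Big(-\frac{\nu^2T}{192\,d}\Big)\|\mathbf X_0-\mathbf X^*\|_F^2+\frac{608\,r\epsilon^2}{\nu^2\mu^2}.$$
Each iteration uses one gradient and one SVD.

**Theorem 3.5.** Let $\mathcal F$ be convex. Assume Condition 3.2 of integer order $tr>r$, Condition 3.3 with $\epsilon>0$, and $L/\mu<\kappa(t)$. Then proximal gradient descent with a decreasing nuclear norm penalty achieves (2.1) using $O(rd^2\log(2+\mu R/\epsilon))$ gradients and SVDs. The constants depend only on $t$ and $L/\mu$.

In the lower bounds, the target is an orthogonal projection $\mathbf P$ of rank $r$. Thus $\|\mathbf P\|_F=\sqrt r$, and the target itself is perfectly conditioned. Given $\zeta>0$, we distinguish two types of instance:

- **(N)** $\nabla\mathcal F(\mathbf P)=\mathbf 0$.
- **(C)** $\mathcal F$ is convex and $\|\nabla\mathcal F(\mathbf P)\|_2\le5\zeta$.

**Theorem 3.6.** Fix $t\ge2$ and $K>\kappa(t)$. There are positive constants $\mu,\zeta_0,r_0$, depending only on $t$ and $K$, with the following property. Let $L=K\mu$, $0<\zeta\le\zeta_0$, $r\ge r_0$ and
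$$d=\big\lceil r/(1-\sqrt{1-1/t})\big\rceil .$$
For each of the two types there is a family of losses $\mathcal F_{\mathbf P}$ on $\mathbb R^{d\times d}$, indexed by the rank-$r$ projections, that satisfy Condition 3.2 of order $tr$. For uniformly random $\mathbf P$, every randomized algorithm making at most $N$ queries to $\mathcal F_{\mathbf P}$ obeys
$$\mathbb P\big(\|\widehat{\mathbf X}-\mathbf P\|_F\le\sqrt r/3\big)\le(N+1)\,e^{-c\zeta^2rd},$$
where $c>0$ is universal.

If $K>\kappa(t)+1$, the same conclusion holds, with other constants $\mu$ and $\zeta_0$, for every $r\ge1$ and every $d\ge C_0(t,K)\,r$.

The difficulty remains when the algorithm can read the code of the loss.

**Theorem 3.7.** Take $t,K,\mu,L,\zeta_0$ as in the first part of Theorem 3.6. Fix a rational $\zeta\in(0,\zeta_0]$ and one of the two types. Consider the $d\times d$ instances of that type such that:

1. Condition 3.2 of order $tr$ holds;
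2. every diagonal entry of $\mathbf P$ equals $r/d$;
3. the loss is given by a program that evaluates $\mathcal F$ and $\nabla\mathcal F$ at rational points, to any requested precision, in polynomial time.

If a randomized polynomial-time algorithm achieves $\|\widehat{\mathbf X}-\mathbf P\|_F\le\sqrt r/3$ with probability at least $2/3$ on all these instances, then $\mathrm{NP}=\mathrm{RP}$.

**Corollary 3.8.**

(a) Let $k\ge r\ge1$, and consider all losses satisfying Condition 3.1 of order $k$. If $L/\mu<8k/r-23$, stable recovery takes $O(d\log(2+\mu R/\epsilon))$ gradients and SVDs for every $\epsilon>0$. If $L/\mu\ge8k/r-1$, it requires $e^{\Omega(rd)}$ queries once $d/r$ is large enough, even on noiseless instances.

(b) Fix a rational $t\ge2$, and consider all convex losses satisfying Condition 3.2 of integer order $tr$. If $L/\mu<\kappa(t)$, stable recovery takes polynomially many gradients and SVDs. If $L/\mu>\kappa(t)$, it requires $e^{\Omega(r^2)}$ queries for large $r$ and is NP-hard under randomized reductions.

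The implied constants depend only on $L/\mu$ and on $k/r$ or $t$.

*Proof.* For (a), the first hypothesis forces $k>3r$. Hence $m/r\ge2k/r-5>1$ and $\kappa(2k/r-5)\ge8k/r-23$, so Theorem 3.4 applies. For the lower bound, use Theorem 3.6 with $t=2k/r$, noting that $\kappa(t)+1<8k/r-1$.

For (b), use Theorem 3.5 below the threshold. Above it, use type (C) with $\epsilon=5\zeta$ and $\zeta\le\mu/(15C)$. Then (2.1) implies an error of at most $\sqrt r/3$. ∎

**Remark 3.9.** The obstruction is purely computational. Under Conditions 3.1 and 3.3 with $k\ge r$, any $\widehat{\mathbf X}$ of rank at most $r$ with $\mathcal F(\widehat{\mathbf X})\le\mathcal F(\mathbf X^*)$ satisfies
$$\tfrac\mu2\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\le\sqrt{2r}\,\epsilon\,\|\widehat{\mathbf X}-\mathbf X^*\|_F .$$
So the solution of (1.1) achieves (2.1) for every $L/\mu$.

## 4. Implications for Specific Examples

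### 4.1. Results for Incoherent Recovery

The assumptions of Zhang et al. (2018) on the loss are Conditions 3.1 and 3.3 with $k=6r$. In this case $m/r\ge7$. Since $\kappa(7)>25.9$ and $\kappa(12)<45.98$, Theorems 3.4, 3.6 and 3.7 give the following.

**Corollary 4.1.** Let $k=6r$. If $L/\mu\le25$, Algorithm 1 achieves stable recovery for every $r$. If $L/\mu=46$, recovery requires exponentially many queries for large $r$. It is also NP-hard under randomized reductions, even when $\mathbf X^*=\mathbf U\mathbf U^\top$ with $\mathbf U^\top\mathbf U=\mathbf I$ and every row of $\mathbf U$ of norm exactly $\sqrt{r/d}$.

No matrix with orthonormal columns has a smaller maximum row norm. Hence even the tightest incoherence constraint does not remove the hardness.

### 4.2. Results for Indefinite Quadratic Losses

For (2.2), Condition 3.1 is a restricted isometry property of order $2k$. Theorem 3.4 therefore reads as follows.

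**Corollary 4.2.** Let $2k>5r+1$. Suppose that
$$\big|\langle\boldsymbol\Delta,\mathcal H\boldsymbol\Delta\rangle-\|\boldsymbol\Delta\|_F^2\big|\le\delta\|\boldsymbol\Delta\|_F^2$$
whenever $\operatorname{rank}(\boldsymbol\Delta)\le2k$, where $\delta^2<1-r/(2k-4r-1)$. Then, for any $\mathbf X^*$ of rank at most $r$, Algorithm 1 converges linearly to within $O(\sqrt r\,\|\mathcal H\mathbf X^*-\mathbf M\|_2/\nu)$ of $\mathbf X^*$.

For positive semidefinite $\mathcal H$, the condition of Cai & Zhang (2014) is $\delta^2<1-r/(2k)$. Dropping semidefiniteness thus costs at most $4r+1$ in the order.

## 5. The Truncated-Gradient Algorithm

The algorithm maintains a matrix of unrestricted rank, but evaluates the loss at an adaptively chosen truncation. A nuclear norm multiplier controls the discarded part. This multiplier is proportional to the current violation of the rank constraint, so the updates use neither $\epsilon$ nor $\|\mathbf X^*\|_*$.

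**Algorithm 1.** Take $m$ and $\nu$ from Theorem 3.4, and set $\theta=r/m+\nu$ and $\eta=\nu/(24d)$. Starting from $\mathbf X=\mathbf X_0$, repeat the following $T$ times.

1. Compute the compact SVD $\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ and the tail sums $\Gamma_s=\sum_{i>s}\sigma_i(\mathbf X)$.
2. With $n_s=2(k-r-s)$, find the smallest integer $s\ge r$ such that
$$(n_s-1)\,\sigma_{s+1}(\mathbf X)\le\Gamma_s .$$
3. Set $\mathbf W=[\mathbf X]_s$ and $\lambda=\theta\,\Gamma_r/r$.
4. Update
$$\mathbf X\leftarrow\mathbf X-\eta\Big(\frac2{L+\mu}\nabla\mathcal F(\mathbf W)+\lambda\,\mathbf U\mathbf V^\top\Big).$$

Output $\widehat{\mathbf X}=[\mathbf X]_r$.

The test in step 2 holds at $s=k-r-1$, so the chosen $s$ has $n_s\ge2$.

The analysis writes $\mathbf X-\mathbf W$ as an average of matrices of rank at most $n_s$. Working inside one subspace of rank-$k$ matrices would allow only rank $k-r-s$. Lemma A.2 doubles this allowance by placing half of a perturbation in each argument of (3.1). This doubling is what makes the leading constant match the lower bound.

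## 6. Conclusions and Future Work

Restricted strong convexity and smoothness on rank-$k$ pairs support efficient recovery up to a condition number of $8k/r-O(1)$, and no further. For convex losses with directional curvature bounds and unbounded rank, the limit is exactly $\kappa(t)$.

We have not determined the additive constant under Condition 3.1, or the exact threshold at each fixed rank. Our convex lower bound uses noise, although its level may be an arbitrarily small constant. We make no hardness claim for least squares or for any particular statistical model.

## A. Proof of Theorem 3.4

In Appendices A and B we put $f=2\mathcal F/(L+\mu)$ and $e=2\epsilon/(L+\mu)\le\epsilon/\mu$. With $\phi=f-\frac12\|\cdot\|_F^2$, inequality (3.1) becomes
$$|D_\phi(\mathbf Y,\mathbf W)|\le\tfrac\delta2\|\mathbf Y-\mathbf W\|_F^2. \tag{A.1}$$

The first lemma is a form of the polytope representation of Cai & Zhang (2014).

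**Lemma A.1.** Let $\mathbf B=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$ be a compact SVD with $\|\mathbf B\|_2\le\tau$ and $\|\mathbf B\|_*\le n\tau$, where $n$ is a nonnegative integer. There is a random set $I$ with $|I|\le n$ such that $\widetilde{\mathbf B}=\tau\sum_{i\in I}\mathbf u_i\mathbf v_i^\top$ satisfies
$$\mathbb E\widetilde{\mathbf B}=\mathbf B,\qquad\mathbb E\|\widetilde{\mathbf B}\|_F^2=\tau\|\mathbf B\|_* .$$

*Proof.* We may assume $\tau>0$. The vector $(\sigma_i/\tau)_i$ lies in the polytope $\{0\le x_i\le1,\ \sum_ix_i\le n\}$, whose vertices are indicator vectors. Write it as an average of vertices. ∎

**Lemma A.2.** Assume Condition 3.1 of order $k$. Let $\operatorname{rank}(\mathbf W)\le s\le k-r$, let $\operatorname{rank}(\mathbf B)\le2(k-r-s)$, and put $\mathbf H=\mathbf X^*-\mathbf W$. Then every $\mathbf Y\in\operatorname{span}\{\mathbf H,\mathbf B\}$ satisfies
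$$|\langle\nabla\phi(\mathbf X^*)-\nabla\phi(\mathbf W),\mathbf Y\rangle|\le\delta\|\mathbf H\|_F\|\mathbf Y\|_F. \tag{A.2}$$
Consequently,
$$2\langle\nabla f(\mathbf W)-\nabla f(\mathbf X^*),\,\mathbf W+\mathbf B-\mathbf X^*\rangle\ge(1-\delta^2)\|\mathbf H\|_F^2-\|\mathbf B\|_F^2. \tag{A.3}$$

*Proof.* Split $\mathbf B=\mathbf B_1+\mathbf B_2$ into two matrices of rank at most $k-r-s$. For $\mathbf Y=\alpha\mathbf H+\beta\mathbf B$, $\xi>0$ and $u\in\mathbb R$, define
$$\mathbf A_u=\mathbf W+u\mathbf H+\xi(\alpha\mathbf H+\beta\mathbf B_1),\qquad\mathbf C_u=\mathbf W+u\mathbf H-\xi\beta\mathbf B_2 .$$
Each is a linear combination of $\mathbf W$, $\mathbf X^*$ and one $\mathbf B_i$, so it has rank at most $k$. Moreover, $\mathbf A_{u\pm\xi}-\mathbf C_u=\xi(\mathbf Y\pm\mathbf H)$.

Apply (A.1) to both terms of $D_\phi(\mathbf A_{u+\xi},\mathbf C_u)-D_\phi(\mathbf A_{u-\xi},\mathbf C_u)$. This gives
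$$\phi(\mathbf A_{u+\xi})-\phi(\mathbf A_{u-\xi})-2\xi\langle\nabla\phi(\mathbf C_u),\mathbf H\rangle\le\delta\xi^2\big(\|\mathbf Y\|_F^2+\|\mathbf H\|_F^2\big).$$
Integrate over $u\in[0,1]$. Since $\langle\nabla\phi(\mathbf C_u),\mathbf H\rangle=\frac{d}{du}\phi(\mathbf C_u)$, the left side becomes
$$\int_{-\xi}^{\xi}\Big\{\big[\phi(\mathbf A_{1+v})-\phi(\mathbf C_1)\big]-\big[\phi(\mathbf A_v)-\phi(\mathbf C_0)\big]\Big\}\,dv .$$
By differentiability at $\mathbf X^*$ and at $\mathbf W$, the integrand equals
$$\langle\nabla\phi(\mathbf X^*)-\nabla\phi(\mathbf W),\,v\mathbf H+\xi\mathbf Y\rangle+o(\xi),$$
uniformly for $|v|\le\xi$. The term linear in $v$ integrates to zero. Dividing by $\xi^2$ and letting $\xi\to0$ yields
$$2\langle\nabla\phi(\mathbf X^*)-\nabla\phi(\mathbf W),\mathbf Y\rangle\le\delta\big(\|\mathbf Y\|_F^2+\|\mathbf H\|_F^2\big).$$
Inequality (A.2) is trivial if $\mathbf H$ or $\mathbf Y$ vanishes. Otherwise it follows by rescaling $\pm\mathbf Y$ to norm $\|\mathbf H\|_F$.

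Now take $\mathbf Y=\mathbf H-\mathbf B$. The left side of (A.3) is at least
$$2\langle\mathbf H,\mathbf Y\rangle-2\delta\|\mathbf H\|_F\|\mathbf Y\|_F\ge2\langle\mathbf H,\mathbf Y\rangle-\|\mathbf Y\|_F^2-\delta^2\|\mathbf H\|_F^2,$$
which equals the right side of (A.3). ∎

**Lemma A.3.** In any iteration of Algorithm 1, there is a random matrix $\widetilde{\mathbf B}$ of rank at most $n_s$ with
$$\mathbb E\widetilde{\mathbf B}=\mathbf X-\mathbf W,\qquad\mathbb E\|\widetilde{\mathbf B}\|_F^2\le\Gamma_r^2/m .$$

*Proof.* Write $\sigma_i=\sigma_i(\mathbf X)$. We may assume $\Gamma_s>0$. Put $\tau=\max\{\sigma_{s+1},\Gamma_s/n_s\}$ and $x=\Gamma_s/\tau$. The test in step 2 gives $n_s-1\le x\le n_s$. Lemma A.1 provides $\widetilde{\mathbf B}$ with second moment $\tau\Gamma_s$.

Let $j=s-r$. If $j>0$, the test failed at $s-1$, so $(n_s+1)\sigma_s>\Gamma_s+\sigma_s$. Hence $\sigma_s>\Gamma_s/n_s$, and therefore $\sigma_s\ge\tau$. Whether or not $j>0$, we obtain $\Gamma_r\ge(x+j)\tau$. Thus
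$$\Gamma_r^2\ge x(x+2j)\tau^2\ge(n_s-1+2j)\,\tau\Gamma_s=m\,\tau\Gamma_s .\qquad∎$$

*Proof of Theorem 3.4.* Fix an iteration and write
$$\mathbf H=\mathbf X^*-\mathbf W,\qquad\gamma=\Gamma_r/\sqrt r,\qquad\Psi^2=\|\mathbf H\|_F^2+\gamma^2 .$$
The update direction is $\mathbf G=\nabla f(\mathbf W)+\lambda\mathbf U\mathbf V^\top$. We bound the three contributions to $\langle\mathbf G,\mathbf X-\mathbf X^*\rangle$.

*The loss.* Average (A.3) over the random matrix of Lemma A.3:
$$2\langle\nabla f(\mathbf W)-\nabla f(\mathbf X^*),\mathbf X-\mathbf X^*\rangle\ge(1-\delta^2)\|\mathbf H\|_F^2-\frac rm\gamma^2. \tag{A.4}$$

*The multiplier.* The sum of the $r$ largest singular values is a norm, and it takes the same value at $\mathbf X$ and $\mathbf W$. Hence $\|\mathbf X^*\|_*\le\|\mathbf X\|_*-\Gamma_r+\sqrt r\|\mathbf H\|_F$. Also $\langle\mathbf U\mathbf V^\top,\mathbf X-\mathbf X^*\rangle\ge\|\mathbf X\|_*-\|\mathbf X^*\|_*$. Therefore
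$$2\lambda\langle\mathbf U\mathbf V^\top,\mathbf X-\mathbf X^*\rangle\ge2\theta\gamma(\gamma-\|\mathbf H\|_F)\ge\theta(\gamma^2-\|\mathbf H\|_F^2). \tag{A.5}$$

*The noise.* The matrix $[\mathbf X]_r$ is a best rank-$r$ approximation of $\mathbf W$, so $\|[\mathbf X]_r-\mathbf X^*\|_F\le2\|\mathbf H\|_F$. It follows that
$$\|\mathbf X-\mathbf X^*\|_*\le2\sqrt{2r}\,\|\mathbf H\|_F+\sqrt r\,\gamma\le3\sqrt r\,\Psi. \tag{A.6}$$

Since $1-\delta^2-\theta=\theta-r/m=\nu$, inequalities (A.4)–(A.6) give
$$2\langle\mathbf G,\mathbf X-\mathbf X^*\rangle\ge\nu\Psi^2-6\sqrt r\,e\,\Psi\ge\frac\nu2\Psi^2-\frac{18re^2}\nu .$$

Next, (A.2) with $\mathbf Y=\mathbf B$ of rank one shows that $\|\nabla\phi(\mathbf X^*)-\nabla\phi(\mathbf W)\|_2\le\|\mathbf H\|_F$. As $\theta<1$,
$$\|\mathbf G\|_F^2\le d\,(2\|\mathbf H\|_F+\gamma+e)^2\le6d\,(\Psi^2+e^2).$$
Lemma A.3 and Jensen's inequality give $\|\mathbf X-\mathbf W\|_F\le\gamma$, so $\|\mathbf X-\mathbf X^*\|_F^2\le2\Psi^2$. Using $6d\eta=\nu/4$, we conclude that
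$$\begin{aligned}\|\mathbf X-\eta\mathbf G-\mathbf X^*\|_F^2&\le\|\mathbf X-\mathbf X^*\|_F^2-\frac{\eta\nu}4\Psi^2+\frac{19\eta re^2}\nu\\&\le\Big(1-\frac{\nu^2}{192d}\Big)\|\mathbf X-\mathbf X^*\|_F^2+\frac{19\eta re^2}\nu .\end{aligned}$$
Over all iterations, the additive terms contribute at most $152re^2/\nu^2$. The final truncation at most doubles the error. ∎

## B. Proof of Theorem 3.5

Suppose first that $f$ is twice continuously differentiable. Its Hessians are positive semidefinite, and their quadratic forms are at most $2$ on rank-one matrices of unit norm. The triangle inequality for the associated seminorm gives
$$\langle\boldsymbol\Delta,\nabla^2f\,\boldsymbol\Delta\rangle\le2\|\boldsymbol\Delta\|_*^2\le2d\|\boldsymbol\Delta\|_F^2 .$$
So $\nabla f$ is $2d$-Lipschitz. For any $\mathbf X$, averaging the Hessian along a segment gives a self-adjoint $\mathcal H$ such that $\nabla f(\mathbf X)-\nabla f(\mathbf X^*)=\mathcal H(\mathbf X-\mathbf X^*)$ and
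$$\big|\langle\boldsymbol\Delta,\mathcal H\boldsymbol\Delta\rangle-\|\boldsymbol\Delta\|_F^2\big|\le\delta\|\boldsymbol\Delta\|_F^2\quad\text{if }\operatorname{rank}(\boldsymbol\Delta)\le tr. \tag{B.1}$$
Both facts extend to continuously differentiable $f$. Indeed, mollification preserves convexity and Condition 3.2, and the resulting operators $\mathcal H$ are bounded, so a subsequence converges.

Choose $\rho>1$ so that $\chi=\sqrt{1+\rho^2/(t-1)}$ satisfies $\delta\chi<1$. This is possible because $\delta^2<1-1/t$. Put $\Lambda=2(\rho+1)/(\rho-1)$.

**Lemma B.1.** Let $e'\ge e$ and $\lambda=\Lambda e'$. If $\|\nabla f(\mathbf X)+\lambda\mathbf S\|_2\le e'$ for some $\mathbf S\in\partial\|\mathbf X\|_*$, then
$$\|\mathbf X-\mathbf X^*\|_F\le\frac{\chi(\Lambda+2)}{1-\delta\chi}\sqrt{tr}\;e' .$$

*Proof.* Let $\mathbf H=\mathbf X-\mathbf X^*$, so that $\|\mathcal H\mathbf H+\lambda\mathbf S\|_2\le2e'$. Put $h_1=\sum_{i\le r}\sigma_i(\mathbf H)$ and $h_2=\sum_{i>r}\sigma_i(\mathbf H)$. The inequality of Mirsky (1960) gives
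$$\|\mathbf X\|_*\ge\sum_i|\sigma_i(\mathbf X^*)-\sigma_i(\mathbf H)|\ge\|\mathbf X^*\|_*-h_1+h_2 .$$
By convexity,
$$0\le\langle\mathcal H\mathbf H,\mathbf H\rangle\le2e'(h_1+h_2)-\lambda(h_2-h_1).$$
Hence $h_2\le\rho h_1$.

Let $\tau=h_2/(tr-r)$, and let $j$ count the indices $i>r$ with $\sigma_i(\mathbf H)>\tau$. Put $\mathbf A=[\mathbf H]_{r+j}$ and $\mathbf B=\mathbf H-\mathbf A$. Then $\|\mathbf B\|_2\le\tau$ and $\|\mathbf B\|_*\le(tr-r-j)\tau$. Lemma A.1 gives $\widetilde{\mathbf B}$, orthogonal to $\mathbf A$, with
$$\mathbb E\|\widetilde{\mathbf B}\|_F^2\le\frac{h_2^2}{tr-r}\le\frac{\rho^2}{t-1}\|\mathbf A\|_F^2 .$$
Thus $\|\mathbf H\|_F\le\mathbb E\|\mathbf A+\widetilde{\mathbf B}\|_F\le\chi\|\mathbf A\|_F$.

Every matrix in the span of $\mathbf A$ and $\widetilde{\mathbf B}$ has rank at most $tr$. By (B.1), the compression of $\mathcal H-\mathrm{Id}$ to this span has norm at most $\delta$. Therefore
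$$\langle\mathbf A,\mathcal H\mathbf H\rangle=\mathbb E\langle\mathbf A,\mathcal H(\mathbf A+\widetilde{\mathbf B})\rangle\ge(1-\delta\chi)\|\mathbf A\|_F^2 .$$
The left side is at most $\sqrt{tr}\,\|\mathbf A\|_F(\Lambda+2)e'$, and the lemma follows. ∎

*Proof of Theorem 3.5.* Fix $e'\ge e$. The function $f+\lambda\|\cdot\|_*$ is coercive, because $f(\mathbf X)\ge f(\mathbf X^*)-e\|\mathbf X-\mathbf X^*\|_*$ and $\lambda>e$. It therefore has a minimizer $\mathbf X_\lambda$, to which Lemma B.1 applies.

Let $\mathbf X\mapsto\mathbf X^+$ be the proximal gradient step of size $1/(2d)$. It is a composition of two firmly nonexpansive maps (Bauschke & Combettes, 2017), so
$$\|\mathbf X^+-\mathbf X_\lambda\|_F^2\le\|\mathbf X-\mathbf X_\lambda\|_F^2-\tfrac12\|\mathbf X^+-\mathbf X\|_F^2 .$$
Its optimality condition gives $\mathbf S\in\partial\|\mathbf X^+\|_*$ with $\|\nabla f(\mathbf X^+)+\lambda\mathbf S\|_F\le4d\|\mathbf X^+-\mathbf X\|_F$.

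Stop when $\|\mathbf X^+-\mathbf X\|_F\le e'/(4d)$. From a starting point within $O(\sqrt r\,e')$ of $\mathbf X^*$, this takes $O(rd^2)$ steps, and Lemma B.1 applies to the result. Begin at $\mathbf 0$ with $e'=\max\{R,e\}$, and repeat with $e'$ replaced by $\max\{e'/2,e\}$ until the stage $e'=e$ is complete. ∎

## C. Proofs of the Lower Bounds

### C.1. The Hard Losses

Let $\mathbf P$ be a rank-$r$ projection in $\mathbb R^{d\times d}$, with $p=r/d\le1/2$. Define
$$\omega=\|\mathbf P-p\mathbf I\|_F=\sqrt{r(1-p)},\qquad\mathbf E=(\mathbf P-p\mathbf I)/\omega,\qquad\mathbf Z=\mathbf X-p\mathbf I .$$
For $b\ge0$ and $0<\zeta\le1/20$, set
$$\begin{aligned}\mathcal F_0(\mathbf X)&=\tfrac12\|\mathbf Z\|_F^2+\tfrac b2(\operatorname{tr}\mathbf Z)^2,\\ g_{\mathbf P}(\mathbf X)&=\langle\mathbf E,\mathbf Z\rangle-\zeta\sqrt{\omega^2+\|\mathbf Z\|_F^2},\\ \mathcal F_{\mathbf P}(\mathbf X)&=\mathcal F_0(\mathbf X)-\tfrac a2\,g_{\mathbf P}(\mathbf X)_+^2 .\end{aligned}$$
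The coefficient $a$ depends on the type:
$$a=\frac1{(1-\sqrt2\zeta)(1-\zeta/\sqrt2)}\ \text{ for (N)},\qquad a=\frac1{(1+\zeta)^2}\ \text{ for (C)} .$$
In both cases $|a-1|\le3\zeta$. The function $\mathcal F_0$ does not depend on $\mathbf P$, and it agrees with $\mathcal F_{\mathbf P}$ on the open set $\{g_{\mathbf P}<0\}$.

Write $\delta_t=\sqrt{1-1/t}$ and $p_t=1-\delta_t$. For $t\ge2$ we have $p_t<1/2$. Also $tp_t=1/(1+\delta_t)$. Consider the quadratic forms
$$Q_0(\boldsymbol\Delta)=\|\boldsymbol\Delta\|_F^2+b(\operatorname{tr}\boldsymbol\Delta)^2,\qquad Q_1(\boldsymbol\Delta)=Q_0(\boldsymbol\Delta)-\langle\mathbf E,\boldsymbol\Delta\rangle^2 .$$
For $b=0$ and $p=p_t$, the form $Q_1$ is the extremal example of Cai & Zhang (2014).

**Lemma C.1.** If $\|\boldsymbol\Delta\|_F=1$ and $\operatorname{rank}(\boldsymbol\Delta)\le tr$, then $\mu_0\le Q_1(\boldsymbol\Delta)\le Q_0(\boldsymbol\Delta)\le L_0$ in each of the following cases:

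(a) $b=0$, $L_0=1$ and $\mu_0=p(1-tp)/(1-p)$;

(b) $b=1/(tr)$, $L_0=2$ and $\mu_0=p_t-\sqrt p$.

*Proof.* The upper bounds follow from $(\operatorname{tr}\boldsymbol\Delta)^2\le tr$.

(a) The matrix $\mathbf P-p\mathbf I$ has $r$ singular values equal to $1-p$, and the others equal $p\le1-p$. By von Neumann's trace inequality,
$$\langle\mathbf E,\boldsymbol\Delta\rangle^2\le\frac{(1-p)^2+(t-1)p^2}{1-p}=1-\mu_0 .$$

(b) The same argument gives
$$\frac1r\langle\mathbf P-p_t\mathbf I,\boldsymbol\Delta\rangle^2\le\delta_t^2+(t-1)p_t^2=\frac{2\delta_t^2}{1+\delta_t}=\delta_t(1-tp_t^2).$$
Write $\mathbf P=(\mathbf P-p_t\mathbf I)+p_t\mathbf I$, and use $(x+y)^2\le x^2/(1-w)+y^2/w$ with $w=tp_t^2$. This yields
$$\frac1r\langle\mathbf P,\boldsymbol\Delta\rangle^2\le\delta_t+b(\operatorname{tr}\boldsymbol\Delta)^2 .$$
The unit vectors $\mathbf E$ and $\mathbf P/\sqrt r$ have inner product $\sqrt{1-p}$, so the projections onto them differ by $\sqrt p$ in operator norm. Hence $Q_1(\boldsymbol\Delta)\ge1-\delta_t-\sqrt p$. ∎

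**Lemma C.2.** The loss $\mathcal F_{\mathbf P}$ has its designated type. Along directions of rank at most $tr$, it satisfies (3.1) with constants $\mu_0-7\zeta$ and $L_0+7\zeta$. Moreover,
$$\|\mathbf X-\mathbf P\|_F\le\sqrt r/3\quad\Longrightarrow\quad g_{\mathbf P}(\mathbf X)>0. \tag{C.1}$$

*Proof.* Write $g=g_{\mathbf P}$. This function is smooth and strictly concave, so it has at most two zeros on any line. Thus $\mathcal F_{\mathbf P}$ is continuously differentiable and piecewise smooth on every line, and it suffices to bound its Hessian where $g\ne0$.

Where $g<0$, the Hessian is $Q_0$. Where $g>0$, it is
$$Q_0-a\,(\nabla g\otimes\nabla g+g\nabla^2g).$$
We have $\|\nabla g-\mathbf E\|_F\le\zeta$. Since $0<g\le\|\mathbf Z\|_F$, we also have $-\zeta\,\mathrm{Id}\preceq g\nabla^2g\preceq0$. So the Hessian differs from $Q_1$ in operator norm by at most
$$|a-1|+a(3\zeta+\zeta^2)\le7\zeta .$$
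Lemma C.1 now gives the curvature bounds. For type (C), $a\|\nabla g\|_F^2\le1$, so the Hessian is positive semidefinite and the loss is convex.

At $\mathbf X=\mathbf P$ we have $\mathbf Z=\omega\mathbf E$ and $\operatorname{tr}\mathbf Z=0$. Hence
$$\nabla\mathcal F_{\mathbf P}(\mathbf P)=\big[1-a(1-\sqrt2\zeta)(1-\zeta/\sqrt2)\big](\mathbf P-p\mathbf I).$$
The bracket is zero for type (N) and lies in $[0,5\zeta]$ for type (C).

Finally, $\sqrt r/3\le\omega/2$. The hypothesis of (C.1) therefore gives $\langle\mathbf E,\mathbf Z\rangle\ge\omega/2$ and $\|\mathbf Z\|_F\le3\omega/2$. So $g\ge\omega(1/2-2\zeta)>0$. ∎

### C.2. Proof of Theorem 3.6

**Parameters.** In case (a) of Lemma C.1, $\mu_0=1/\kappa(t)$ at $p=p_t$. Given $K>\kappa(t)$, choose $\mu\in(1/K,1/\kappa(t))$. By continuity, there are $\zeta_0\in(0,1/20]$ and an open interval $J\subset(0,1/2)$ containing $p_t$ such that
$$\mu\le\mu_0-7\zeta_0,\qquad L_0+7\zeta_0\le K\mu \tag{C.2}$$
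for all $p\in J$. With $d=\lceil r/p_t\rceil$, we have $r/d\in J$ for all large $r$.

If $K>\kappa(t)+1=2/p_t$, use case (b) and choose $\mu\in(2/K,p_t)$. Then (C.2) holds once $\zeta_0$ and $p=r/d$ are small enough.

In both cases, Lemma C.2 shows that the losses have the stated properties.

**A single query.** We use concentration on $SO(d)$ (Meckes, 2019, Chapter 5). For $d\ge3$, a function that is $M$-Lipschitz in the Frobenius norm exceeds its Haar mean by $u$ with probability at most $\exp(-c_1du^2/M^2)$, where $c_1>0$ is universal.

Write $\mathbf P=\mathbf O\mathbf P_0\mathbf O^\top$ with $\mathbf O$ Haar distributed. For fixed $\mathbf X$, the function $\mathbf O\mapsto\langle\mathbf P-p\mathbf I,\mathbf Z\rangle$ has mean zero and is $2\|\mathbf Z\|_F$-Lipschitz. The event $g_{\mathbf P}(\mathbf X)\ge0$ forces $\mathbf Z\ne\mathbf 0$ and forces this function to exceed $\zeta\omega\|\mathbf Z\|_F$. Since $\omega^2\ge r/2$,
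$$\mathbb P\big(g_{\mathbf P}(\mathbf X)\ge0\big)\le e^{-c\zeta^2rd},\qquad c=c_1/8. \tag{C.3}$$

**Adaptive queries.** Fix the algorithm's random bits and run it on $\mathcal F_0$. Its queries and output are at most $N+1$ matrices that do not depend on $\mathbf P$. If $g_{\mathbf P}<0$ at all of them, the run on $\mathcal F_{\mathbf P}$ is identical, and its output fails by (C.1). A union bound using (C.3) completes the proof. ∎

### C.3. Proof of Theorem 3.7

We use two published results.

- If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula, then $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986).
- Given $\mathcal L\subseteq\mathbb F_q^2$, all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{n|\mathcal L|}$ points of $\mathcal L$ can be listed in time polynomial in $q$ and $n$ (Guruswami & Sudan, 1999).

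**Encoding.** Take $b=0$ and fix a dyadic rational $p\in J$. Let $\varphi$ be a uniquely satisfiable formula in $n$ variables. Let $q$ be the smallest power of two such that $q>64n/\zeta^6$ and $pq$ is an integer. Fix $\mathcal S\subset\mathbb F_q$ of size $pq$, and put $d=q^3$ and $r=pd$.

Index the normalized columns of the $d\times d$ Sylvester–Hadamard matrix as $\mathbf u_{x,\alpha,\beta}$, where $x,\alpha,\beta\in\mathbb F_q$. For $w\in\{0,1\}^n$, let $\pi_w(x)=\sum_iw_ix^{i-1}$ and
$$\mathbf P_w=\sum_{x,\alpha,\beta}\mathbf 1\{\alpha\pi_w(x)+\beta\in\mathcal S\}\;\mathbf u_{x,\alpha,\beta}\mathbf u_{x,\alpha,\beta}^\top .$$
This is a projection of rank $r$, and each of its diagonal entries is $r/d$. Define
$$\mathcal F_\varphi=\mathcal F_0-\frac a2\sum_{w:\ \varphi(w)=1}(g_{\mathbf P_w})_+^2 .$$
Then $\mathcal F_\varphi=\mathcal F_{\mathbf P_{w^*}}$, where $w^*$ is the satisfying assignment. By Lemma C.2 and (C.2), this loss has the required type and curvature. It remains to evaluate it without knowing $w^*$.

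**Decoding.** For $x,y\in\mathbb F_q$, let
$$\mathbf E_{x,y}=\frac{\sqrt q}\omega\sum_{\alpha,\beta}\big(\mathbf 1\{\alpha y+\beta\in\mathcal S\}-p\big)\,\mathbf u_{x,\alpha,\beta}\mathbf u_{x,\alpha,\beta}^\top .$$
These matrices are orthonormal. Each has unit norm because $\omega^2=q^3p(1-p)$. Different values of $x$ use disjoint sets of columns. For $y\ne y'$, the values $\alpha y+\beta$ and $\alpha y'+\beta$ are independent and uniform when $(\alpha,\beta)$ is uniform. Furthermore,
$$\frac{\mathbf P_w-p\mathbf I}\omega=\frac1{\sqrt q}\sum_x\mathbf E_{x,\pi_w(x)} .$$

Let $\mathbf X$ be rational. If $\mathbf Z=\mathbf 0$, every $g_{\mathbf P_w}(\mathbf X)$ is negative. Otherwise form
$$\mathcal L=\Big\{(x,y):\ \langle\mathbf E_{x,y},\mathbf Z\rangle\ge\frac{\zeta\|\mathbf Z\|_F}{2\sqrt q}\Big\}.$$
Membership can be decided exactly by checking signs and squaring. Bessel's inequality gives $|\mathcal L|\le4q/\zeta^2$.

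Suppose $g_{\mathbf P_w}(\mathbf X)\ge0$, and let the graph of $\pi_w$ contain $M$ points of $\mathcal L$. Apply the Cauchy–Schwarz and Bessel inequalities to those $M$ terms, and the definition of $\mathcal L$ to the rest:
$$\zeta\|\mathbf Z\|_F\le\frac1{\sqrt q}\sum_x\langle\mathbf E_{x,\pi_w(x)},\mathbf Z\rangle\le\Big(\sqrt{\frac Mq}+\frac\zeta2\Big)\|\mathbf Z\|_F .$$
Thus $M\ge\zeta^2q/4>\sqrt{n|\mathcal L|}$, by the choice of $q$. List decoding therefore produces, in polynomial time, a list containing every $w$ with $g_{\mathbf P_w}(\mathbf X)\ge0$.

Only these assignments can contribute to $\mathcal F_\varphi(\mathbf X)$ or its gradient. We test each against $\varphi$ and evaluate the explicit formulas to the requested precision. This is a polynomial-time program for the loss, constructed from $\varphi$ alone.

**Reduction.** Run the assumed recovery algorithm on this program. With probability at least $2/3$, its output satisfies $g_{\mathbf P_{w^*}}(\widehat{\mathbf X})>0$, by (C.1). Decoding $\widehat{\mathbf X}$ then gives a list containing $w^*$, which we identify by evaluating $\varphi$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
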